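# Estimation of Steady-State Derivatives without Regeneration: Monotone Convex Systems with a Stability Margin

Claude

*Autonomous unpublished manuscript*

We study directional derivatives of steady-state means of stochastic recursions with stationary ergodic input, including at parameters where the mean has a kink. Homem-de-Mello (2001) obtained consistent estimators for Markov processes that regenerate near the given parameter. For recursions that are nonnegative, nondecreasing and convex in the state, we show that regeneration can be replaced by a *stability margin*: the mean should remain finite when a small constant is added at every step. Under a convexity or Lipschitz condition on the parameter, the directional derivatives then exist and can be consistently estimated. If the recursion is jointly convex, a single run recovers the *whole subdifferential*, provided near-ties are treated as ties. The usual sample-path derivative, in contrast, can converge to a wrong value. Without the margin, no estimator is consistent throughout the class. The proofs rest on a theorem for nonconvex recursions whose derivative recursion forgets its initial condition.

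*Key words.* Derivative estimation, nonsmooth optimization, stochastic recursions, steady-state systems, subdifferentials.

## 1. Introduction.

To tune a queueing or storage system, one needs to know how its long-run performance $x_\infty(\theta)$ responds to a parameter $\theta$. This response usually has to be estimated from a simulated path $\{X_n(\theta)\}$. When the input has atoms, $x_\infty$ may fail to be differentiable on a dense set (Shapiro and Wardi 1994). Descent directions and optimality tests at such points require the directional derivatives $x_\infty'(\theta_0;d)$ or the subdifferential $\partial x_\infty(\theta_0)$.

For convex sample paths, Hu (1992) and Glynn (1992) justify averaging the sample derivatives at points where $x_\infty$ is differentiable. At a kink, Robinson (1995) shows that limits of sample subgradients lie in $\partial x_\infty(\theta_0)$, but they need not fill it. Building on Glasserman (1993), Homem-de-Mello (2001, Theorem 4.1) obtained the formula

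$$x_\infty'(\theta_0;\cdot)=\frac{\mathbb E\big[\sum_{n=0}^{\tau-1}X_n'(\theta_0;\cdot)\big]}{\mathbb E\tau},\tag{1.1}$$

where $\tau$ is the length of a cycle. His theorem requires a Markov process with independent cycles which, with high probability, regenerates simultaneously for all $\theta$ near $\theta_0$.

Other work avoids regeneration in different settings. Konstantopoulos and Zazanis (1992) and Brémaud and Lasgouttes (1993) treat the single-server queue with stationary input. Flynn (2018) treats smooth contracting recursions, and Lipshutz and Ramanan (2021) treat reflected Brownian motion. Rhee and Glynn (2023) and Wang and Rhee (2026) use differentiable transition densities. Dong, Light and Tong (2026) bound the error of pathwise estimators, taking differentiability of the stationary mean as given.

On the nonsmooth side, Bolte, Pauwels and Vaiter (2022) and Grazzi, Pontil and Salzo (2024) differentiate contractions. Their limit is a conservative Jacobian, which need not be the subdifferential at a given kink. The laws of large numbers for subdifferentials in Tian and Royset (2026) concern iid random functions.

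In this paper we show that, for a large class of systems, a stability condition suffices. The input is only assumed to be stationary and ergodic. Our results are as follows.

* Theorem 4.1 extends (1.1) and its estimators to nonconvex recursions. It assumes convergence of the path at $\theta_0$, a uniformly integrable Lipschitz bound, and that the derivative recursion at $\theta_0$ forgets its initial condition.
* Theorem 4.2 *derives* all these hypotheses for recursions that are nonnegative, nondecreasing and convex in the state. It assumes a stability margin, together with either joint convexity and finite means near $\theta_0$, or a Lipschitz dependence on $\theta$ that the system can absorb. No contraction, mixing or regeneration is assumed.
* Theorem 5.1 gives, in the jointly convex case, a strongly consistent single-run estimator of the whole subdifferential. Its tuning does not depend on the system.
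* Theorem 4.3 shows that if the margin is dropped, then no estimator is consistent throughout the class, even for iid input.

Several ingredients are classical. Stationary solutions are constructed as in Loynes (1962). The margin plays the role of Slater's condition in the sensitivity analysis of convex programs (Hogan 1973). That stationarity can force contraction is known for affine recursions (Bougerol and Picard 1992). Akian, Gaubert and Lemmens (2011) study the stability of deterministic convex monotone maps through their directional derivatives. Approximate subgradients are a standard device of convex optimization (Hiriart-Urruty and Lemaréchal 1993).

Section 2 sets up the model. In §3 we show what goes wrong without regeneration and prove that a margin produces contraction. Directional derivatives are treated in §4 and subdifferentials in §5. Section 6 contains two applications, and §7 some closing comments.

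## 2. Background and assumptions.

Let $(\Omega,\mathcal F,P)$ carry an invertible, ergodic, measure-preserving transformation $T$. We call $\{W_n\}$ *stationary* if $W_n=W_0\circ T^n$ for all integers $n$. Let $\Theta\subset\mathbb R^m$ be open and convex, and fix $\theta_0\in\Theta$. Given a stationary sequence of random continuous maps $\varphi_n:\Theta\times\mathbb R^K\to\mathbb R^K$, we consider

$$X_{n+1}(\theta)=\varphi_n(\theta,X_n(\theta)),\qquad X_0(\theta)=0.\tag{2.1}$$

Performance measures are regarded as coordinates of the state.

Inequalities, maxima and convexity of vectors are understood coordinatewise, and $\mathbf 1$ is the vector of ones. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^K$ and $|\cdot|$ for the Euclidean norm on $\mathbb R^m$. For a function $h$ of the direction, put $\|h\|_*=\sup_{|d|\le1}\|h(d)\|$.

With this norm, the continuous positively homogeneous maps $\mathbb R^m\to\mathbb R^K$ form a separable Banach space $\mathcal H$. Expectations in $\mathcal H$ are Bochner integrals, and averages of integrable stationary sequences converge to them in norm w.p.1 (Krengel 1985, §4.2).

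**ASSUMPTION A1.** For each $\theta$ near $\theta_0$, the average $N^{-1}\sum_{n<N}X_n(\theta)$ converges w.p.1 to a constant $x_\infty(\theta)\in\mathbb R^K$. There is a stationary sequence with $Z_{n+1}=\varphi_n(\theta_0,Z_n)$ such that $e_n:=\|X_n(\theta_0)-Z_n\|\to0$ w.p.1.

**ASSUMPTION B1.** With probability one, $\varphi_n$ is Lipschitz near $(\theta_0,Z_n)$ and directionally differentiable at that point.

Denote this derivative in the direction $(d,u)$ by $\Phi_n(d,u)$. For such maps the derivative is continuous and positively homogeneous, the difference quotients converge uniformly on bounded sets, and the chain rule holds (Shapiro 1990). We call

$$D_{n+1}(d)=\Phi_n(d,D_n(d))\tag{2.2}$$

the *derivative recursion*.

Let $\varphi_n^{[k]}(\theta,x)$ be the value at time $n$ of the recursion (2.1) started from $x$ at time $n-k$. Define $\Phi_n^{[k]}(d,u)$ likewise from (2.2). By the chain rule, $\Phi_n^{[k]}$ is the derivative of $\varphi_n^{[k]}$ at $(\theta_0,Z_{n-k})$.

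**ASSUMPTION B2.** There are a constant $r>0$ and random variables $M_n$ such that $\|X_n(\theta)-X_n(\theta_0)\|\le M_n|\theta-\theta_0|$ whenever $|\theta-\theta_0|\le r$. Moreover,

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}M_n1_{\{M_n>c\}}\le\nu(c)\quad\text{w.p.1},$$

for a deterministic function $\nu$ with $\nu(c)\to0$ as $c\to\infty$.

The last condition holds if $\{M_n\}$ is stationary and integrable. It also holds if $\{M_n\}$ is regenerative with integrable cycle lengths and cycle sums.

If $X_n(\cdot)$ is convex, let $\theta_1,\dots,\theta_{2m}\in\Theta$ be points whose convex hull contains the ball of radius $r$ about $\theta_0$. Monotonicity of difference quotients shows that one may take

$$M_n=r^{-1}\max_j\|X_n(\theta_j)-X_n(\theta_0)\|.\tag{2.3}$$

We shall use the following form of Loynes' construction.

**LEMMA 2.1.** *Let $\psi_n:\mathbb R^K\to\mathbb R^K_+$ be a stationary sequence of continuous nondecreasing maps. Let $W_{n+1}=\psi_n(W_n)$ with $W_0=0$, and suppose that $\sup_n\mathbb E\|W_n\|<\infty$. Then the recursion has a least nonnegative stationary solution $W_n^*$. It is integrable, $W_n\le W_n^*$, and $N^{-1}\sum_{n<N}W_n\to\mathbb EW_0^*$ w.p.1.*

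PROOF. Let $W_n^{[k]}$ be the value at time $n$ after starting from $0$ at time $n-k$. It increases with $k$ and has the law of $W_k$. Its limit $W_n^*$ is therefore integrable, solves the recursion by continuity, and lies below every nonnegative stationary solution. For $n\ge k$ we have $W_n^{[k]}\le W_n\le W_n^*$. Apply the ergodic theorem to both bounds and let $k\to\infty$. □

## 3. Conditions for forgetting.

A deterministic example shows why kinks are troublesome when the path reaches equilibrium only in the limit. Let $\Theta=\mathbb R$, $\theta_0=1$, $0<\lambda<1$, and

$$\varphi(\theta,x)=\big((\lambda x^1+(1-\lambda)\theta)^+,\ (x^1-1)^+\big).\tag{3.1}$$

For $\theta>0$ we have $X_n^1(\theta)=(1-\lambda^n)\theta$. Hence $x_\infty^2(\theta)=(\theta-1)^+$ and $\partial x_\infty^2(1)=[0,1]$. Yet every $X_n^2(\cdot)$ vanishes near $\theta_0$, so all its sample derivatives are zero.

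The kink is met by the stationary path $Z_n$, and never by the simulated one. We therefore impose our condition along $Z_n$, and deal separately with the error $e_n$. Put

$$F_n(k,c)=\sup\big\{\|\Phi_n^{[k]}(d,u)-\Phi_n^{[k]}(d,0)\|:\ |d|\le1,\ \|u\|\le c\big\}.$$

**ASSUMPTION A2.** For every $c>0$, $F_0(k,c)\to0$ in probability as $k\to\infty$.

Regeneration provides one way to verify A2. Suppose that for some $\ell$,

$$P\big(\varphi_0^{[\ell]}(\theta,x)\text{ does not depend on }x\text{ near }(\theta_0,Z_{-\ell})\big)>0.\tag{3.2}$$

By ergodicity, a shift of this event occurs at some negative time w.p.1. Then $F_0(k,c)=0$ for all large $k$.

We now give a condition that involves neither regeneration nor derivatives. For a stationary sequence $g_n\in\mathbb R^K_+$, we say that the system *absorbs* $\{g_n\}$ if the recursion

$$\bar X_{n+1}=\varphi_n(\theta_0,\bar X_n)+g_n,\qquad\bar X_0=0,$$

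satisfies $\sup_n\mathbb E\|\bar X_n\|<\infty$.

**ASSUMPTION C1.** With probability one, for every $\theta$ the map $\varphi_n(\theta,\cdot)$ is nonnegative, nondecreasing and convex.

**ASSUMPTION C2** (stability margin)**.** The system absorbs the constant $\varepsilon\mathbf 1$ for some $\varepsilon>0$.

For the waiting times in a GI/G/1 queue, C2 holds when the traffic intensity is below one and the service time has finite variance.

Under C1 and C2, write $\psi_n=\varphi_n(\theta_0,\cdot)$. Let $Z_n\le Y_n$ be the integrable stationary solutions given by Lemma 2.1 for $\psi_n$ and for $\psi_n+\varepsilon\mathbf 1$. Their difference $V_n=Y_n-Z_n$ satisfies $V_n\ge\varepsilon\mathbf 1$, by monotonicity. Define

$$\rho_n=1-\frac{\varepsilon}{\|V_{n+1}\|},\qquad s_n=\frac{\|Z_0\|}{\varepsilon}\prod_{j=0}^{n-1}\rho_j,\qquad\kappa=\frac{\varepsilon}{\mathbb E\|V_0\|}>0.$$

The next result shows that $V_n$ is a Lyapunov function both for the path and for its derivatives.

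**THEOREM 3.1.** *Suppose that C1 and C2 hold. Then, w.p.1,*

$$0\le Z_n-X_n(\theta_0)\le s_nV_n,\qquad\limsup_{n\to\infty}n^{-1}\log s_n\le-\kappa.\tag{3.3}$$

*If B1 also holds, then for all $d,u,u'$ and all $s\ge0$,*

$$u-u'\le sV_n\quad\Longrightarrow\quad\Phi_n(d,u)-\Phi_n(d,u')\le s\rho_nV_{n+1},\tag{3.4}$$

*and A2 is satisfied.*

PROOF. By the definitions of $Y_n$ and $\rho_n$,

$$\psi_n(Z_n+V_n)-\psi_n(Z_n)=V_{n+1}-\varepsilon\mathbf 1\le\rho_nV_{n+1}.\tag{3.5}$$

Also $\log\rho_n\le-\varepsilon/\|V_{n+1}\|$, and $\mathbb E[\varepsilon/\|V_0\|]\ge\kappa$ by Jensen's inequality. By the ergodic theorem, the forward and backward products of the $\rho_j$ decay exponentially, at rate at least $\kappa$.

Convexity along the line through $Z_n$ in the direction $V_n$, together with (3.5), gives

$$\psi_n(Z_n-sV_n)\ge Z_{n+1}-s\rho_nV_{n+1}\qquad(s\ge0).$$

Since $\psi_n$ is nondecreasing and $Z_0\le s_0V_0$, the bound (3.3) follows by induction.

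Next, $\Phi_n(d,\cdot)$ is nondecreasing and convex, being a limit of such maps. If $u-u'\le sV_n$, then for every $\lambda\ge1$,

$$\Phi_n(d,u)-\Phi_n(d,u')\le\frac{\Phi_n(d,u'+\lambda sV_n)-\Phi_n(d,u')}{\lambda}.$$

By homogeneity and continuity, the right-hand side tends to $s\Phi_n(0,V_n)$ as $\lambda\to\infty$. By convexity, $\Phi_n(0,V_n)$ is at most the left-hand side of (3.5). This proves (3.4).

Finally, $\|u\|\le c$ implies $\pm u\le(c/\varepsilon)V_{-k}$. Iterating (3.4) gives

$$F_0(k,c)\le(c/\varepsilon)\,\|V_0\|\prod_{j=-k}^{-1}\rho_j\to0\quad\text{w.p.1.}\qquad\square$$

Since $V_0$ is integrable, $\|V_n\|/n\to0$ w.p.1. Thus $e_n$, and also $s_n\|V_{n+1}\|$, tend to zero exponentially fast.

## 4. Consistent estimators of directional derivatives.

We begin with the general result, which uses neither monotonicity nor convexity. Write

$$Q_n^t(d)=\frac{X_n(\theta_0+td)-X_n(\theta_0)}{t}$$

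for the difference quotient computed with common input.

**THEOREM 4.1.** *Suppose that A1, A2, B1 and B2 hold. Then (2.2) has a unique stationary solution $D_n\in\mathcal H$, and $\mathbb E\|D_0\|_*<\infty$. Furthermore:*

(a) *The function $x_\infty$ is directionally differentiable at $\theta_0$, uniformly over $|d|\le1$, and*

$$x_\infty'(\theta_0;\cdot)=\mathbb E[D_0(\cdot)].\tag{4.1}$$

(b) *Let $t_N>0$ tend to zero and satisfy*

$$N^{-1}\#\{n<N:\ e_n>t_N\}\to0\quad\text{w.p.1.}\tag{4.2}$$

*Then $\|N^{-1}\sum_{n<N}Q_n^{t_N}-x_\infty'(\theta_0;\cdot)\|_*\to0$ w.p.1.*

(c) *If w.p.1 the $X_n(\cdot)$ are directionally differentiable at $\theta_0$ and $e_n=0$ for all large $n$, then $\|N^{-1}\sum_{n<N}X_n'(\theta_0;\cdot)-x_\infty'(\theta_0;\cdot)\|_*\to0$ w.p.1.*

PROOF. We first compare $Q_n^t$ with $D_n^{[k]}:=\Phi_n^{[k]}(\cdot,0)\in\mathcal H$. For $c\ge2$ and $0<\delta\le r$, let

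$$\Delta_n(k,c,\delta)=\sup\Big\|\frac{\varphi_n^{[k]}(\theta_0+td,Z_{n-k}+tu)-Z_n}{t}-D_n^{[k]}(d)\Big\|,$$

where the supremum is over $0<t\le\delta$, $|d|\le1$ and $\|u\|\le c$. This sequence is stationary in $n$. By B1, it decreases to $F_n(k,c)$ as $\delta\downarrow0$.

Suppose that $n\ge k$, $M_{n-k}\le c-1$, $0<t\le\delta$ and $e_{n-k}\le t$. For $|d|\le1$ we can then write $X_{n-k}(\theta_0+td)=Z_{n-k}+tu$ with $\|u\|\le c$. Use this once for $d$ and once for the direction $0$, noting that $D_n^{[k]}(0)=0$. We obtain

$$\|Q_n^t-D_n^{[k]}\|_*\le2\Delta_n(k,c,\delta).\tag{4.3}$$

Next we construct $D_n$. Fix $\alpha>0$ and make the following deterministic choices:

* $c\ge2$ with $\nu(c-1)\le\alpha$;
* $k_0$ with $P(F_0(k,c)\ge\alpha)<\alpha$ for all $k\ge k_0$;
* for each $k\ge k_0$, a number $\delta_k\in(0,r]$ with $P(\Delta_0(k,c,\delta_k)>\alpha)\le\alpha$.

Let $I_k$ be the set of $n\ge k$ for which $M_{n-k}\le c-1$ and $\Delta_n(k,c,\delta_k)\le\alpha$. By B2 and the ergodic theorem, its complement has upper density at most $2\alpha$ w.p.1.

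For $k,l\ge k_0$, apply (4.3) with $t=\min(\delta_k,\delta_l)$. Since $e_n\to0$, we get $\|D_n^{[k]}-D_n^{[l]}\|_*\le4\alpha$ for all large $n\in I_k\cap I_l$. These differences are stationary, so the ergodic theorem yields

$$P\big(\|D_0^{[k]}-D_0^{[l]}\|_*>4\alpha\big)\le4\alpha.$$

Thus $D_0^{[k]}$ is Cauchy in probability in $\mathcal H$. Let $D_0$ be its limit and put $D_n=D_0\circ T^n$. Then

$$P\big(\|D_0^{[k]}-D_0\|_*>5\alpha\big)\le4\alpha\qquad(k\ge k_0).\tag{4.4}$$

Passing to the limit in $D_{n+1}^{[k+1]}(d)=\Phi_n(d,D_n^{[k]}(d))$ shows that $D_n$ solves (2.2). Any other stationary solution satisfies $\tilde D_0(d)=\Phi_0^{[k]}(d,\tilde D_{-k}(d))$, and the law of $\tilde D_{-k}(d)$ does not depend on $k$. Hence A2 gives $\tilde D_0=D_0$.

Now fix $k=k_0$ and $\delta=\delta_k$. Let $I$ be the set of $n\in I_k$ with $\|D_n^{[k]}-D_n\|_*\le5\alpha$. By (4.4), its complement has upper density at most $6\alpha$. By (4.3),

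$$\|Q_n^t-D_n\|_*\le7\alpha\qquad\text{if }n\in I,\ 0<t\le\delta\text{ and }e_{n-k}\le t.\tag{4.5}$$

In particular, $\|D_n\|_*\le M_n+7\alpha$ for all large $n\in I$. Choose $c_0$ with $\nu(c_0)<\infty$. Averaging gives, for each $b>0$,

$$\mathbb E\min(\|D_0\|_*,b)\le c_0+\nu(c_0)+7\alpha+6\alpha b.$$

Letting $\alpha\to0$ and then $b\to\infty$ proves that $D_0$ is integrable.

It remains to control the indices not covered by (4.5). For all $n$ and all $t\le r$ we have $\|Q_n^t-D_n\|_*\le M_n+\|D_n\|_*$. Consider sets $J_N\subset\{0,\dots,N-1\}$ with $\limsup\#J_N/N\le\beta$. Truncating both terms at level $b$ gives

$$\limsup_{N\to\infty}\frac1N\sum_{n\in J_N}(M_n+\|D_n\|_*)\le w(\beta):=\inf_{b\in\mathbb N}\Big\{2b\beta+\nu(b)+\mathbb E\big[\|D_0\|_*1_{\{\|D_0\|_*>b\}}\big]\Big\},$$

and $w(\beta)\to0$ as $\beta\to0$. Hence every sequence $t_N\in[0,\delta]$ obeying (4.2) satisfies, w.p.1,

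$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\ \sup_{t>0,\ t_N\le t\le\delta}\|Q_n^t-D_n\|_*\le7\alpha+w(6\alpha).\tag{4.6}$$

Recall that $N^{-1}\sum_{n<N}D_n\to\mathbb ED_0$ in $\mathcal H$. A constant sequence $t_N=t>0$ obeys (4.2). So for all small $t$ and every $|d|\le1$,

$$\Big\|\frac{x_\infty(\theta_0+td)-x_\infty(\theta_0)}{t}-\mathbb ED_0(d)\Big\|\le7\alpha+w(6\alpha).$$

Since $\alpha$ is arbitrary, (a) follows. Part (b) is then immediate from (4.6). Under the hypothesis of (c), the sequence $t_N=0$ obeys (4.2), and the supremum in (4.6) bounds $\|X_n'(\theta_0;\cdot)-D_n\|_*$. This proves (c). □

**REMARK.** Let $E$ be an event of positive probability, and let $\tau$ be the first $n\ge1$ with $T^n\omega\in E$. Kac's formula turns (4.1) into

$$x_\infty'(\theta_0;\cdot)=\frac{\mathbb E\big[\sum_{n<\tau}D_n\,\big|\,E\big]}{\mathbb E[\tau\mid E]}.$$

If $E$ is the event in (3.2), then $D_n$ restarts at each occurrence of $E$, and this is (1.1). For recursions that regenerate in this way and whose path at $\theta_0$ meets $Z_n$, we thus recover Theorem 4.1 and Corollary 4.1 of Homem-de-Mello (2001). We do not need the Markov property or his Assumptions A3 and A4. His statement also allows processes not given by a recursion, which we do not consider.

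The radius in B2 cannot be allowed to depend on $\omega$, and his Assumption B4 should be read in the same way. Indeed, for iid uniform $U_n$, the functions $1_{\{U_n\le\theta\}}$ are constant near $\theta_0=1/2$ w.p.1, while their mean has derivative one.

We now return to monotone convex systems. Only the dependence on $\theta$ remains to be specified.

**ASSUMPTION C3.** At least one of the following holds.

(i) The maps $\varphi_n$ are jointly convex in $(\theta,x)$, and $\sup_n\mathbb E\|X_n(\theta)\|<\infty$ for each $\theta$ near $\theta_0$.

(ii) The maps $\varphi_n$ are Lipschitz near, and directionally differentiable at, every point $(\theta_0,x)$. There are $r>0$ and a stationary sequence $G_n\ge0$ such that the system absorbs $\{rG_n\mathbf 1\}$ and

$$\|\varphi_n(\theta,x)-\varphi_n(\theta_0,x)\|\le G_n|\theta-\theta_0|\qquad\text{for all }x\text{ and all }|\theta-\theta_0|\le r.$$

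**THEOREM 4.2.** *Suppose that C1, C2 and C3 hold. Then A1, A2, B1 and B2 all hold, so $x_\infty$ is directionally differentiable at $\theta_0$ and (4.1) is valid. Moreover,*

$$\Big\|\frac1N\sum_{n<N}Q_n^{t_N}-x_\infty'(\theta_0;\cdot)\Big\|_*\to0\quad\text{w.p.1}$$

*for every positive sequence with $t_N\to0$ and $N^{-1}\log t_N\to0$. If w.p.1 we have $X_n(\theta_0)=Z_n$ for some $n$, then the same holds with $X_n'(\theta_0;\cdot)$ in place of $Q_n^{t_N}$.*

PROOF. In case (i), B1 is a property of finite convex functions. By induction, $X_n(\cdot)$ is convex. By Lemma 2.1, each $X_n(\theta_j)$ in (2.3) lies between $0$ and an integrable stationary sequence, provided $r$ is small. Hence B2 holds.

In case (ii), B1 is assumed. For $s\in[-r,r]$, define

$$W_{n+1}(s)=\psi_n(W_n(s))+sG_n\mathbf 1,\qquad W_0(s)=0.$$

By induction, $W_n(\cdot)$ is convex, and $W_n(-s)\le X_n(\theta)\le W_n(s)$ when $s=|\theta-\theta_0|\le r$. Convexity gives

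$$W_n(0)-W_n(-s)\le W_n(s)-W_n(0)\le(s/r)W_n(r).$$

By Lemma 2.1, $W_n(r)$ lies below an integrable stationary sequence. This proves B2, and also that $\sup_n\mathbb E\|X_n(\theta)\|<\infty$ near $\theta_0$.

In both cases, Lemma 2.1 and Theorem 3.1 now give A1 and A2. They also give $e_n\le\exp(-\kappa n/2)$ for all large $n$. Apart from finitely many indices, $e_n>t_N$ therefore requires

$$n\le(2/\kappa)\log(1/t_N)=o(N),$$

so (4.2) holds. The functions $X_n(\cdot)$ are directionally differentiable at $\theta_0$ by the chain rule, and once the path meets $Z_n$ it stays with it. All the assertions now follow from Theorem 4.1. □

Since $0\le X_n(\theta_0)\le Z_n$, the last hypothesis of the theorem holds whenever the stationary system is empty with positive probability. It cannot be omitted, because (3.1) satisfies C1–C3.

The margin cannot be omitted either. If C2 fails, even the perturbation $\psi_n(x)+|\theta-\theta_0|^2\mathbf 1$ has unbounded means at every $\theta\ne\theta_0$. More importantly, finite means near $\theta_0$ are no substitute for C2, whatever estimator is used. The category argument below follows the approach to consistency of Le Cam and Schwartz (1960) and Dembo and Peres (1994).

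**THEOREM 4.3.** *Let $U_n$ be iid with an unknown law $\mu$ on $\{1,\frac12,\frac13,\dots\}$. Let $\theta_0=0$ and*

$$\varphi_n(\theta,x)=\max\{x,\ \theta-U_n,\ 0\}.$$

*For every $\mu$, Assumptions C1 and C3(i) hold and $X_n(\theta_0)\equiv0$. Yet no sequence of estimators based on $U_0,\dots,U_{N-1}$, randomized or not, converges in probability to $x_\infty'(0;1)$ for every $\mu$.*

PROOF. For $n\ge1$ we have $X_n(\theta)=(\theta-\min_{j<n}U_j)^+\le\theta^+$, and the first assertions are clear. Moreover, $x_\infty(\theta)=(\theta-\inf\operatorname{supp}\mu)^+$. Thus $x_\infty'(0;1)$ equals one if $\mu$ has infinite support, and zero otherwise.

Suppose that consistent estimators $\hat x_N$ exist, and put $p_N(\mu)=P_\mu(\hat x_N>1/2)$. The laws $\mu$ form a complete separable metric space under the $\ell^1$ distance, and $p_N$ is $N$-Lipschitz on it. A pointwise limit of continuous real functions on such a space has a point of continuity (Kechris 1995, Theorem 24.14). Here the limit is the indicator of the laws with infinite support. That set and its complement are both dense, so the indicator is nowhere continuous, a contradiction. □

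## 5. Estimating the subdifferential.

Throughout this section we assume C1, C2 and C3(i), so that each coordinate $x_\infty^i$ is convex near $\theta_0$. The difference quotients of §4 need a separate run for each direction. We now estimate the set $\partial x_\infty^i(\theta_0)$ from the single path $X_n:=X_n(\theta_0)$.

A pair $(a,b)\in\mathbb R^m\times\mathbb R^K$ is an *$\eta$-subgradient* of $\varphi_n^i$ at $(\theta_0,X_n)$ if

$$\varphi_n^i(\theta,y)\ge X_{n+1}^i+\langle a,\theta-\theta_0\rangle+\langle b,y-X_n\rangle-\eta\qquad\text{for all }(\theta,y).\tag{5.1}$$

These pairs form a nonempty compact set, and monotonicity forces $b\ge0$.

Given tolerances $\eta_n>0$, let $\Gamma_n^i$ be the set of $\eta_n$-subgradients. If $\varphi_n^i$ is a maximum of finitely many affine functions, we may instead let $\Gamma_n^i$ consist of the gradients of the pieces that come within $\eta_n$ of the maximum at $(\theta_0,X_n)$. These gradients also satisfy (5.1). With either choice, define

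$$\mathcal S_0^i=\{0\},\qquad\mathcal S_{n+1}^i=\operatorname{conv}\bigcup_{(a,b)\in\Gamma_n^i}\Big(a+\sum_{j=1}^Kb^j\mathcal S_n^j\Big),\tag{5.2}$$

where sets are added in the Minkowski sense. This is the usual chain rule, except that near-ties count as ties.

**THEOREM 5.1.** *Suppose that C1, C2 and C3(i) hold. Let $\eta_n\to0$ and $n^{-1}\log\eta_n\to0$; for example, $\eta_n=1/(n+1)$. Then, for each $i$,*

$$\frac1N\sum_{n<N}\mathcal S_n^i\longrightarrow\partial x_\infty^i(\theta_0)\qquad\text{w.p.1}$$

*in the Hausdorff metric.*

PROOF. Let $\sigma_n^i$ be the support function of $\mathcal S_n^i$. Since $b\ge0$,

$$\sigma_{n+1}^i(d)=\max_{(a,b)\in\Gamma_n^i}\big\{\langle a,d\rangle+\langle b,\sigma_n(d)\rangle\big\}.$$

Fix $d$. We bound the averages of $\sigma_n(d)$ from below and from above.

For the lower bound, let $(a,b)$ be an exact subgradient of $\varphi_n^i$ at $(\theta_0,Z_n)$. Then $b\ge0$, and (3.5) gives $\langle b,V_n\rangle\le\|V_{n+1}\|$. By (3.3), the affine minorant associated with $(a,b)$ falls short of $\varphi_n^i$ at $(\theta_0,X_n)$ by

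$$X_{n+1}^i-Z_{n+1}^i+\langle b,Z_n-X_n\rangle\le s_n\|V_{n+1}\|.$$

This bound decays exponentially, so it is below $\eta_n$ for all $n\ge n_0(\omega)$. From then on, $\Gamma_n^i$ contains every subgradient at $(\theta_0,Z_n)$. With the second choice of $\Gamma_n^i$, it contains the gradient of every piece active at that point.

Since $\Phi_n^i$ is the support function of these subgradients, in either case

$$\sigma_{n+1}(d)\ge\Phi_n(d,\sigma_n(d))\qquad(n\ge n_0).$$

Choose $s\ge0$ with $D_{n_0}(d)-\sigma_{n_0}(d)\le sV_{n_0}$. By (3.4) and induction,

$$D_n(d)-\sigma_n(d)\le s\Big(\prod_{j=n_0}^{n-1}\rho_j\Big)V_n\to0.$$

Together with (4.1), this yields $\liminf_N N^{-1}\sum_{n<N}\sigma_n(d)\ge x_\infty'(\theta_0;d)$.

For the upper bound, fix $\beta>0$ and a small $t>0$. Write $Q_n=Q_n^t(d)$ and $\hat V_n=Y_n-X_n$, so that $\varepsilon\mathbf 1\le\hat V_n\le Y_n$. Evaluate (5.1) at $(\theta_0+td,X_n(\theta_0+td))$ and at $(\theta_0,Y_n)$. For every $(a,b)\in\Gamma_n^i$, this gives

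$$\langle a,d\rangle+\langle b,Q_n\rangle\le Q_{n+1}^i+\eta_n/t,\qquad\langle b,\hat V_n\rangle\le\hat V_{n+1}^i-\varepsilon+\eta_n.$$

Choose $n_1$ such that $\eta_n\le(\varepsilon/2)\min(1,\beta t)$ for $n\ge n_1$. Suppose that $n\ge n_1$ and $\sigma_n(d)-Q_n\le(\beta+p_n)\hat V_n$ for some $p_n\ge0$. Then

$$\sigma_{n+1}(d)-Q_{n+1}\le(\beta+p_n)\Big(\hat V_{n+1}-\frac\varepsilon2\mathbf 1\Big)+\frac{\beta\varepsilon}{2}\mathbf 1\le(\beta+p_{n+1})\hat V_{n+1},$$

where

$$p_{n+1}=p_n\Big(1-\frac{\varepsilon}{2\|Y_{n+1}\|}\Big).$$

The induction can be started at $n_1$ with some finite $p_{n_1}$, and $p_n\to0$ by the ergodic theorem. Consequently,

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\sigma_n(d)\le\frac{x_\infty(\theta_0+td)-x_\infty(\theta_0)}{t}+\beta\,\mathbb EY_0.$$

Let $\beta\downarrow0$ and then $t\downarrow0$ along sequences. We conclude that the averages of $\sigma_n(d)$ converge to $x_\infty'(\theta_0;d)$ w.p.1.

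This holds simultaneously for all rational $d$. Finite convex functions that converge on a dense set converge uniformly on compact sets (Rockafellar 1970, Theorem 10.8). Finally, uniform convergence of support functions on the unit ball is equivalent to Hausdorff convergence. □

**REMARK.** No exponentially small tolerance works for all systems. Suppose that $\eta_n\le\gamma^n$ with $\gamma<1$, and take $\lambda\in(\gamma,1)$ in (3.1). Then $\mathcal S_n^1\subset[0,1]$ and $\mathcal S_{n+1}^2\subset[0,\eta_n\lambda^{-n}]$. The estimator converges to $\{0\}$ instead of $[0,1]$.

The differentiability criterion of Homem-de-Mello (2001, Theorem 4.2) also carries over, by the same kind of argument.

**COROLLARY 5.1.** *Under C1, C2 and C3(i), the function $x_\infty^i$ is differentiable at $\theta_0$ if and only if $D_0^i(\cdot)$ is linear w.p.1.*

PROOF. Each $D_0^{[k]}$ is sublinear, and hence so is $D_0$. Thus $D_0^i(d)+D_0^i(-d)\ge0$. A sublinear function is linear exactly when this sum vanishes for all rational $d$. By (4.1), the sum vanishes w.p.1 exactly when the corresponding sum for $(x_\infty^i)'(\theta_0;\cdot)$ is zero. □

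## 6. Examples.

In both examples the margin follows from a condition on the input. Call an integrable stationary sequence $\{\chi_n\}$ *regular* if, for every $\delta>0$,

$$H_\delta:=\sup_{j\ge0}\Big(\Big\|\sum_{l=1}^j(\chi_{-l}-\mathbb E\chi_0)\Big\|-\delta j\Big)\quad\text{has finite mean.}\tag{6.1}$$

Periodic sequences are regular, and so are iid sequences with finite variance (Kiefer and Wolfowitz 1956). Regularity is preserved by sums, linear maps and time shifts.

**(1) *A fluid network with feedback.*** Consider a discrete-time version of the network of Harrison and Reiman (1981). A fraction $\Pi_{ij}$ of the output of station $j$ goes to station $i$. Assume that $\Pi$ has spectral radius below one, and put $R=I-\Pi$, so that $R^{-1}\ge0$. With arrivals $\alpha_n(\theta)$, capacities $c_n(\theta)$ and unused capacities $y_n$, the contents satisfy

$$q_{n+1}=q_n+\alpha_n-R(c_n-y_n)\ge0,\qquad y_n\ge0,\qquad\langle q_{n+1},y_n\rangle=0.$$

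Put $X_n=R^{-1}q_n$ and $\zeta_n=R^{-1}\alpha_n-c_n$. The dynamics become

$$X_{n+1}=\Lambda(X_n+\zeta_n(\theta)),$$

where $\Lambda(z)$ is the unique solution of $w=\max\{z,\Pi w\}$. Iterating this equation shows that $\Lambda$ is nonnegative, nondecreasing, convex and Lipschitz, with constant $L$ say. It also shows that $\Lambda(z)$ is the least $w$ with $w\ge z$ and $Rw\ge0$. Thus C1 holds.

Suppose that $\zeta_n(\cdot)$ is directionally differentiable at $\theta_0$, and Lipschitz on a fixed neighborhood with constant $g_n$. Suppose also that $\{\zeta_n(\theta_0)\}$ and $\{g_n\}$ are regular, and that $\mathbb E\zeta_0(\theta_0)<0$ in every coordinate. To obtain C2 and C3(ii), it suffices to show that the system absorbs $\gamma_n=\varepsilon(1+Lg_n)\mathbf 1$ for small $\varepsilon$.

We compare with one-dimensional queues, in the spirit of Kella and Whitt (1996). Let $\chi_n=\zeta_n(\theta_0)+\gamma_{n-1}$. Choose $\varepsilon,\delta>0$ so small that $\mathbb E\chi_0+\delta R^{-1}\mathbf 1\le0$. By (6.1), the recursion

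$$h_{n+1}=\big(h_n+R(\chi_n-\mathbb E\chi_0)-\delta\mathbf 1\big)^+$$

has an integrable stationary solution. The sequence $W_n=R^{-1}h_n$ satisfies $RW_{n+1}\ge0$ and $W_{n+1}\ge W_n+\chi_n$. Hence $W_{n+1}\ge\Lambda(W_n+\chi_n)$. By induction, the path with $\gamma_n$ added stays below $W_n+\gamma_{n-1}$, as required.

Theorem 4.2 therefore applies. If $\zeta_n(\cdot)$ is convex, so does Theorem 5.1. The case $K=1$, $\Pi=0$ includes the G/D/1 queue of Shapiro and Wardi (1994).

The failure of the ordinary sample derivative already occurs with two stations. Let $\Pi_{12}=\Pi_{21}=1/2$ and $\Pi_{11}=\Pi_{22}=0$. Let the input have period three and a uniform random phase. The capacities in the three slots are $(4,0)$, $(4,0)$ and $(0,4)$, and an amount $\theta\in(0,6)$ arrives at station 1 in the first slot.

If station 1 holds $b$ just after an arrival, the contents at the ends of the three slots are

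$$\big((b-4)^+,\ \tfrac12\min(b,4)\big),\qquad(0,\tfrac12b),\qquad(\tfrac14b,0).$$

Starting from an empty network, the successive values of $b$ are $b_j=(4\theta/3)(1-4^{-j})$. The mean content of station 1 is therefore

$$\frac{\theta}{9}+\frac49(\theta-3)^+.$$

At $\theta_0=3$ both stations have utilization $1/2$, and the right derivative is $5/9$. Since $b_j<4$ for every $j$, the averages of the sample derivatives converge to $1/9$. Applied to $q^1=X^1-X^2/2$, the difference quotients of Theorem 4.2 and the support functions of Theorem 5.1 both give $5/9$.

**(2) *Queues in series.*** With interarrival times $A_n$ and service times $S_n^i(\theta)\ge0$, the system times obey

$$X_{n+1}^i=\max\{X_{n+1}^{i-1},\ X_n^i-A_n\}+S_n^i(\theta),\qquad X^0\equiv0.$$

This recursion satisfies C1. Suppose that $S_n(\cdot)$ is directionally differentiable at $\theta_0$, and Lipschitz on a fixed neighborhood with constant $g_n$. Suppose also that $\{A_n\}$, $\{S_n(\theta_0)\}$ and $\{g_n\}$ are regular, and that

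$$\bar s:=\max_i\mathbb ES_0^i(\theta_0)<\mathbb EA_0.$$

We show that the system absorbs $\gamma_n\mathbf 1$, where $\gamma_n=\varepsilon(1+Kg_n)$. Put $\tilde A_n=A_n-\gamma_{n-1}$, and take $\varepsilon$ so small that $\bar s<\mathbb E\tilde A_0$. When finite, the longest-path expression

$$W_{n+1}^i=\sup_{l_1\le\dots\le l_{i+1}=n}\Big(\sum_{p=1}^i\sum_{l=l_p}^{l_{p+1}}S_l^p(\theta_0)-\sum_{l=l_1+1}^n\tilde A_l\Big)$$

is a nonnegative stationary solution of the recursion with $\tilde A_n$ in place of $A_n$.

Write $j=n-l_1$, and let $H_\delta$ be the variable (6.1) for $(\tilde A,S(\theta_0))$, shifted to time $n+1$. Each of the $i+1$ sums over $l$ differs from its mean by at most $2H_\delta+2\delta(j+1)$. The means total at most $(j+K)\bar s-j\,\mathbb E\tilde A_0$. For small $\delta$, it follows that $W_{n+1}^i$ is at most a constant plus $2(K+1)H_\delta$, and so is integrable.

The path with $\gamma_n\mathbf 1$ added stays below $W_n+\gamma_{n-1}\mathbf 1$. Thus C2 and C3(ii) hold, and Theorem 4.2 applies. If the service times are convex in $\theta$, Theorem 5.1 applies as well. Unlike the treatment of this model in Homem-de-Mello (2001), the argument needs no regeneration epochs and no moments of cycle lengths.

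## 7. Concluding remarks.

For monotone convex recursions satisfying C3, a stability margin makes the steady-state directional derivatives estimable, and under joint convexity it does the same for the whole subdifferential. Regeneration is not needed. What it supplied was exact agreement between the simulated and stationary paths. In its absence, a slowly vanishing step or tolerance compensates for their exponentially small difference.

Two questions remain open here. For systems that are not convex in the state, such as multiserver queues, Theorem 4.1 is available, but its hypotheses must be checked by other means. Also, we have proved strong consistency without rates. Confidence regions for the subdifferential would require quantitative assumptions on the dependence in the input.
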